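\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{End-Cut Preference under the Alternative:\\
Failure of Greedy Survival Trees and\\ Consistency of the Sigmoid Surrogate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
End-cut preference (ECP) in survival trees is usually attributed to noise, and is expected to disappear once a covariate carries signal. We show that signal can itself produce it. Under a fixed alternative, greedy maximization of the logrank statistic retains ECP if and only if some covariate is tail dependent with early failure. The end cuts can recur at level after level. There are Cox models with independent censoring in which the greedy tree is asymptotically no better than a single Kaplan--Meier curve, up to depth $\exp(\kappa\sqrt{\log n})$ with lognormal covariates and up to depth $n^{\kappa}$ with power-tailed ones. We then prove that the smooth sigmoid surrogate (SSS), with a fixed shape parameter $a\ge 50$ and no balance constraint, is consistent however slowly the depth grows. This holds in every Cox model with independent continuous covariates, and more generally under stochastic monotonicity. The guarantee is lost whenever $a\to\infty$.
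\end{abstract}

\section{Introduction}
\label{sec-intro}

A survival tree divides a cohort into prognostic groups by a sequence of binary cuts and reports a survival curve for each group. The standard way to choose a cut is greedy search (GS) for the largest two-sample logrank statistic \citep{Segal:1988, LeBlanc:1993}, which is also the usual rule in random survival forests \citep{Ishwaran:2008}. A single tree is valued because a few cuts can be read as a clinical rule. It therefore matters whether the upper levels of the tree make use of the information in the covariates.

One obstacle is end-cut preference (ECP), the selection of cuts that leave almost all subjects on one side \citep[Section~11.8]{Breiman:1984}. For least-squares trees, ECP is an effect of noise. It arises when the signal in a node is absent or below the noise level, and it damages pointwise accuracy \citep{Cattaneo:2024, Cattaneo:2026, Xu:2026}. A strong signal draws the cut into the interior \citep{Ishwaran:2015, Klusowski:2020}, although \citet{Ishwaran:2015} showed that a nonstandard, unweighted variance rule lacks this property. For the logrank statistic, the null distribution is known to be distorted in unbalanced groups \citep{Kellerer:1983}, and \citet{Schmid:2016} found in simulations that it cuts less evenly than the concordance index. \citet{Su:2025} studied ECP at the root under the null hypothesis and proposed the smooth sigmoid surrogate (SSS) of \citet{Su:2024} as a remedy; see also \citet{Zhou:2025}. On empirical grounds he recommended a constant shape parameter $a\in[50,100]$. That analysis leaves open whether ECP survives a fixed signal, whether it harms the fitted tree, and whether SSS removes the harm.

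We answer all three questions. The starting point is a deterministic inequality: the logrank statistic of $n$ subjects never exceeds $2n$, and only an end cut can come close. A small group of very early failures does come close, and so outranks every balanced cut. From this we derive a necessary and sufficient condition for ECP under a fixed alternative, namely tail dependence between a covariate and early failure. We next exhibit Cox models in which GS spends far more than $\log n$ levels on a vanishing fraction of the sample, so that every shallower tree is inconsistent in integrated error. Finally, we show that SSS with a fixed $a$ is consistent in these models and in a much larger class, whereas SSS with $a\to\infty$ inherits the failure.

Earlier consistency theory for survival trees treats discrete covariates \citep{Ishwaran:2010}, or modified criteria with balanced splits \citep{Cui:2022}. The bias found by \citet{Cui:2022} comes from covariate-dependent censoring, while ours occurs even without censoring. Our consistency proof sums the gains of successive levels, as is done for regression trees by \citet{Scornet:2015} and \citet{Klusowski:2024}. It also uses the link between correlation and influence for monotone functions, which \citet{Blanc:2020} applied to classification trees. The null theorems of \citet{Su:2025} are not used.

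Section~\ref{sec-GS} characterizes ECP under the alternative and proves that it persists. Section~\ref{sec-SSS} establishes the consistency of SSS. Section~\ref{sec-numerical} works out two examples in closed form, and Section~\ref{sec-discussion} discusses the scope of the results.

\section{End-Cut Preference under a Fixed Alternative}
\label{sec-GS}

We observe $n$ independent copies of $(T,\delta,Z)$, where $T=\min(T^*,C)$, $\delta=I\{T^*\le C\}$ and $Z=(Z_1,\dots,Z_p)$. Their law does not depend on $n$. Let $F$ be the distribution function of the failure time $T^*$, and write
\[
S=1-F,\qquad S(t\mid z)=\PP(T^*\ge t\mid Z=z),\qquad G(t)=\PP(C\ge t).
\]

\begin{assumption}[Sampling]\label{asm:sampling}
The variables $T^*,Z_1,\dots,Z_p$ are finite and have continuous distribution functions. The censoring time $C\le\infty$ is independent of $(T^*,Z)$, and $F(C)>0$ almost surely.
\end{assumption}
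\noindent This assumption is in force throughout. Almost surely, no failure time is tied with another observed time. We say that a subject \emph{exits} at time $T$. We put $W=F(T^*)$ and let $U_j$ be the probability integral transform of $Z_j$, so that $W$ and $U_j$ are uniform on $(0,1)$.

Given weights $s_i\in[0,1]$ on the subjects of a node, let $b(t)$ be the average weight of those with $T_i\ge t$. The logrank statistic is
\[
Q=\frac{N^2}{V},\qquad N=\sum_i\delta_i\{s_i-b(T_i)\},\qquad V=\sum_i\delta_i\,b(T_i)\{1-b(T_i)\},
\]
with $0/0=0$. Replacing $s_i$ by $1-s_i$ changes the sign of $N$ and leaves $Q$ unchanged.

In a node with $n'$ subjects, let $u_i$ be the rank of subject $i$ in covariate $j$, divided by $n'$. GS uses the weights $s_i=I\{u_i\le c\}$, and SSS uses
\[
s_i=\sigma\{a(c-u_i)\},\qquad \sigma(x)=1/(1+e^{-x}).
\]
This is the criterion of \citet{Su:2025} with unit time weights and with ranks as the uniform scale. We regard GS as the case $a=\infty$. Both methods maximize $Q$ over $j$ and over $c\in[m/n',1-m/n']$, where $m\ge1$ is the minimum leaf size; ties are broken by any measurable rule. The node is then cut at the $\lfloor cn'\rfloor$-th order statistic of $Z_j$. Nodes with fewer than $2m$ subjects are left unsplit, and growth stops at depth $K$. The values $a$, $m$ and $K$ may depend on $n$.

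Let $\hat S(t\mid z)$ be the Kaplan--Meier estimate in the leaf containing $z$. We fix a time $t$ with $0<F(t)<1$ and $G(t)>0$, and define
\[
\mathcal R_n=\int|\hat S(t\mid z)-S(t\mid z)|\,\PP(Z\in dz),\qquad
\mathcal R_0=\E\,|S(t\mid Z)-S(t)|.
\]
Thus $\mathcal R_n$ is the error of the tree, and $\mathcal R_0$ is the error of ignoring the covariates.

For any law of $(T,\delta,s)$, put $b(x)=\E(s\mid T\ge x)$ and
\[
\nu=\E[\delta\{s-b(T)\}],\qquad v=\E[\delta\,b(T)\{1-b(T)\}],\qquad q=\nu^2/v.
\]
At the empirical law of a node these are $N/n'$, $V/n'$ and $Q/n'$. At the population law, with $s$ a function of $Z$, independent censoring gives $b(x)=\E(s\mid T^*\ge x)$ and $\E[(1-\delta)\{s-b(T)\}]=0$. Hence
\begin{equation}\label{eq:nu}
\nu=\E s-\E\,b(T).
\end{equation}
Let $q_j(c)$ be the population value of $q$ for $s=I\{U_j\le c\}$, and let $q^*=\sup_{j,\,0<c<1}q_j(c)$. By a fixed alternative we mean a law with $q^*>0$.

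\subsection{The Main Results}
\label{sec-main}

The behavior of the first cut is governed by a tail dependence coefficient in the sense of \citet{Sibuya:1960},
\[
\chi=\limsup_{u\downarrow0}\ \max_j\ \max\big\{\PP(U_j\le u\mid W\le u),\ \PP(U_j\ge1-u\mid W\le u)\big\}.
\]
It is positive when the earliest failures include a nonvanishing share of the most extreme values of some covariate.

\begin{theorem}\label{thm:root}
Suppose $q^*>0$. Let $\hat e_n$ be the fraction of subjects in the smaller child of the root under GS with $m=1$.
\begin{itemize}
\item[(i)] If $\chi=0$, there is $\eps>0$ such that $\PP(\hat e_n<\eps)\to0$.
\item[(ii)] If $\chi>0$, then $\inf_{\eps>0}\limsup_n\PP(\hat e_n<\eps)>0$.
\end{itemize}
Moreover $q^*\le2$, and if $q^*=2$ then $\hat e_n\to0$ in probability.
\end{theorem}

No regression model is assumed here, and the covariates may be dependent. As an example, consider the Cox model
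\begin{equation}\label{eq:cox}
S(x\mid z)=\exp\{-\Lambda_0(x)e^{\beta^\top z}\},
\end{equation}
where $\Lambda_0$ increases continuously from $0$ to $\infty$. If $\E e^{\beta^\top Z}<\infty$, then $\chi=0$. Indeed, as $F(x)\downarrow0$, the law of $Z$ given $T^*\le x$ has density at most $\{1+o(1)\}e^{\beta^\top z}/\E e^{\beta^\top Z}$ with respect to the law of $Z$. Now take one standard exponential covariate with $\beta>1$, and put $u=\Lambda_0(x)^{1/\beta}$. Each subject in its upper $u$-fraction fails by time $x$ with probability at least $1-1/e$, while $F(x)\le u\beta/(\beta-1)$. Hence $\chi>0$. In this family ECP is absent for $0<\beta<1$ and present for $\beta>1$, so it is brought on by \emph{strengthening} the signal.

With heavier tails, end cuts occupy many consecutive levels.

\begin{assumption}[Cox model]\label{asm:cox}
Model \eqref{eq:cox} holds, the covariates are independent, and $\PP\{\Lambda_0(C)\le x\}=O(x)$ as $x\downarrow0$.
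\end{assumption}

\noindent Write $\xi_j=\beta_jZ_j$ and $\xi_0=\xi_2+\dots+\xi_p$. A variable $\xi$ is \emph{long-tailed} if it is unbounded above and $\PP(\xi>x+1)/\PP(\xi>x)\to1$. It has a \emph{power tail of index $\alpha>0$} if its density is of exact order $x^{-1-\alpha}$ and $\PP(\xi<-x)=O(x^{-\alpha})$ as $x\to\infty$. Lognormal, Pareto and Student laws are long-tailed, and the last two have power tails.

We say that the tree \emph{stalls to depth $K_n$} if, when grown to that depth, it has a leaf with $n-o_p(n)$ subjects.

\begin{theorem}\label{thm:stall}
Let Assumption~\ref{asm:cox} hold.
\begin{itemize}
\item[(a)] Suppose that $\xi_1$ is long-tailed and $\E e^{|\xi_0|}<\infty$. Then $q^*=2$. If $m_n=o(n)$, then GS, and SSS with any $a_n\to\infty$, stall to some depth $K_n\to\infty$.
\item[(b)] Suppose in addition that $\xi_1$ has a power tail of index $\alpha<2$, and that
\[
h_n=\max\{n^{-1/2},\ m_n/n,\ a_n^{-2/3}\}=O(n^{-\eps})
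\]
for some $\eps>0$, where $a_n=\infty$ is allowed. Then the tree stalls to depth $h_n^{-\theta}$ for every $0<\theta<(2-\alpha)/(2+2\alpha)$.
\item[(c)] Suppose that $p\ge4$ and that $\xi_1,\dots,\xi_p$ are identically distributed. There is $\kappa>0$ such that GS with $m=1$ stalls to depth $\exp(\kappa\sqrt{\log n})$ if their law is lognormal, and to depth $n^\kappa$ if it has a power tail of any index.
\end{itemize}
In each case $\mathcal R_n\to\mathcal R_0>0$ in probability, for the tree of the stated depth and for every tree obtained from it by pruning.
\end{theorem}

In (a) and (b), the coefficient $\beta_1$ may be arbitrarily small. The other covariates may be, for instance, Gaussian with arbitrarily large coefficients, and the tree still fails to use them. For a Cauchy covariate, (b) gives depth $n^{1/8-o(1)}$ under GS, even with a minimum leaf size of $\sqrt n$. It gives depth $n^{1/12-o(1)}$ for the choice $a=\sqrt n$ examined by \citet{Su:2025}. Part (c) shows that infinite moments are not needed for failure beyond logarithmic depth.

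\subsection{Auxiliary Lemmas}
\label{sec-lemmas-GS}

We use two standard facts about the empirical measure $\PP_n$. First, uniformly over the sets $B$ of any Vapnik--Chervonenkis (VC) class,
\begin{equation}\label{eq:VC}
|\PP_n(B)-\PP(B)|=O_p\Big(\sqrt{\PP(B)\log n/n}+\log n/n\Big)
\end{equation}
\citep[Theorem~5.1]{Boucheron:2005}. We apply this to rectangles in $(T,\delta,Z)$. Second, for each $\eta>0$ there is $M_0\ge1$ such that any sub-distribution function $\Gamma$ and its empirical version $\Gamma_n$ satisfy
\begin{equation}\label{eq:linear}
\lfloor n\Gamma(x)/M_0\rfloor\le n\Gamma_n(x)\le M_0\,n\Gamma(x)\quad\text{for all }x,
\end{equation}
with probability at least $1-\eta$. This is the quantile transform of the linear bounds $i/(M_0n)\le U_{(i)}\le M_0i/n$ for uniform order statistics \citep[Section~10.4]{Shorack:1986}.

The first lemma is deterministic. It covers hard and soft weights and any pattern of censoring.

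\begin{lemma}\label{lem:ceiling}
In a sample of size $n$, let $k=\sum_is_i$. If $N>0$, then
\[
Q\ \le\ 2(n-k)+\tfrac43N\ \le\ 2n-\tfrac23k.
\]
Consequently, whatever the sign of $N$,
\begin{equation}\label{eq:ceiling}
\min(k,n-k)\le\tfrac32\,(2n-Q).
\end{equation}
\end{lemma}

\begin{proof}
Number the subjects in order of exit. Put $l=n-k$, which is positive because $N\ne0$, and define
\[
A_i=\sum_{r\ge i}s_r,\qquad b_i=\frac{A_i}{n-i+1},\qquad x_i=\Big(\sum_{r\ge i}\delta_r(s_r-b_r)\Big)_+.
\]
Then $x_1=N$, $x_{n+1}=0$ and $x_i-x_{i+1}\le\delta_i(1-b_i)$. Since $x_i\le A_i$ and $n-i+1\le A_i+l$, we also have $b_i\ge x_i/(x_i+l)$. The function $\phi(x)=\int_0^xy/(y+l)\,dy$ is increasing and convex, so
\[
\phi(x_i)-\phi(x_{i+1})\le\phi'(x_i)(x_i-x_{i+1})\le\delta_ib_i(1-b_i).
\]
Summing gives $\phi(N)\le V$. Jensen's inequality for the density $2y/N^2$ on $[0,N]$ gives $\phi(N)\ge(N^2/2)/(l+2N/3)$. This proves the first bound, and the second follows from $N\le k$. For $N<0$, apply these bounds to the weights $1-s_i$. For $N=0$, \eqref{eq:ceiling} is trivial.
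\end{proof}

Comparison with an integral shows that, in a node of size at most $n$,
\begin{equation}\label{eq:softhard}
\sum_i\big|\sigma\{a(c-u_i)\}-I\{u_i\le c\}\big|\le1+2n/a.
\end{equation}
Thus, for large $a$, a single candidate with $Q$ near its ceiling forces the \emph{selected} cut to be an end cut, on whichever covariate it falls. The next lemma gives a condition under which a small group is harmless.

\begin{lemma}\label{lem:small}
Let the weights be the indicators of a group of $k\le n/4$ subjects. If $N<0$, then $Q\le4k\{1+\log(n/k)\}$. If $N\ge0$, then $Q\le k^2/V$. In the latter case $Q\le8nk/D$, provided that there are $D$ failure times at which at least $k/4$ members of the group and at least $n/2$ subjects in all are at risk.
\end{lemma}

\begin{proof}
If $N<0$, then $|N|\le\sum_{y=1}^n\min(1,k/y)\le k\{1+\log(n/k)\}$. Lemma~\ref{lem:ceiling}, applied to the complement of the group, gives $Q\le2k+4|N|/3$. If $N\ge0$, then $N\le k$. At each of the $D$ times we have $k/(4n)\le b\le1/2$, so $V\ge Dk/(8n)$.
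\end{proof}

We now record the continuity properties that connect sample and population.

\begin{lemma}\label{lem:cont}
(a) Suppose that two laws of $(T,\delta,s)$ give values within $\eps$ of each other for $\E(\delta s)$ and, at every $x$, for $\PP(T\ge x)$, $\E(s;T\ge x)$ and $\PP(T\le x,\delta=1)$. Then their values of $\nu$, and of $v$, differ by at most an absolute constant times $\sqrt\eps$.

(b) Let $M_n\to\infty$. Uniformly over rectangles $A$ with $\PP(Z\in A)\ge M_n\log n/n$, the Kaplan--Meier estimate at $t$ from the subjects in $A$ equals $\PP(T^*\ge t\mid Z\in A)+o_p(1)$.
\end{lemma}

\begin{proof}
(a) We may assume $\eps<1$. Let $\zeta=\sqrt\eps$, and consider the interval on which $\PP(T\ge x)\ge\zeta$ under the first law. Its complement has mass at most $\zeta+\eps$ under both laws. On the interval, the two functions $b$ differ by at most $2\eps/\zeta$, and the first has total variation at most $2/\zeta$. Integration by parts now bounds the changes in $\E\{\delta b(T)\}$ and in $v$ by $O(\zeta+\eps/\zeta)$.

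(b) By \eqref{eq:VC}, the empirical at-risk and failure proportions within $A$ are uniformly $o_p(1)$ from their population values. Let $S_A$ be the survival function in $A$ and fix $\zeta>0$. On the interval of $x\le t$ with $S_A(x)\ge\zeta$, the at-risk probability is at least $\zeta G(t)$. There, by integration by parts, the Nelson--Aalen estimate is $-\log S_A+o_p(1)$. Its jumps are $o_p(1)$, so the Kaplan--Meier estimate is $S_A+o_p(1)$. If the interval ends before $t$, both curves are at most $\zeta+o_p(1)$ at $t$. Now let $\zeta\downarrow0$.
\end{proof}

For $s=I\{U_j\le c\}$ with $0<c<1$ we have $v>0$, because $b(x)\to c$ and $G(x)\to1$ as $F(x)\downarrow0$. Hence $q_j$ is continuous, and the GS statistic at the root satisfies
\begin{equation}\label{eq:LLN}
\sup_{\eps\le c\le1-\eps}|Q/n-q_j(c)|=o_p(1)\qquad\text{for every }\eps>0.
\end{equation}
By Lemma~\ref{lem:cont}(a), this remains true if $o(n)$ subjects are deleted and the weights are changed by $o(n)$ in total, uniformly over such changes.

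The last two lemmas serve Theorem~\ref{thm:stall}(c). In the rest of this section we measure time by $\Lambda_0$ whenever Assumption~\ref{asm:cox} holds. This leaves the tree unchanged and gives $T^*=E\exp(-\xi_1-\dots-\xi_p)$, with $E$ standard exponential and independent of $Z$.

\begin{lemma}\label{lem:bulk}
Under Assumption~\ref{asm:cox} with identically distributed, nondegenerate $\xi_j$, we have $q^*\le3/p$.
\end{lemma}

\begin{proof}
Let $s_j$ indicate that $\xi_j$ lies in its upper $c$-fraction. By symmetry, $b(x)=\E(s_j\mid T^*\ge x)$ does not depend on $j$, and by monotonicity $b\le c$. The variables $s_j-c$ are orthogonal. Bessel's inequality for $I\{T^*\ge x\}$ therefore gives
\[
p\,S(x)^2\{c-b(x)\}^2\le c(1-c)F(x)S(x).
\]
Writing $F(x)=\sin^2\psi$ and $r^2=pc/(1-c)$, we obtain $0\le c-b(x)\le c\min(1,r^{-1}\tan\psi)$.

Suppose first that $C$ is constant, and let $\varphi=\min\{\arctan r,\ \arcsin\sqrt{F(C)}\}$. The angle corresponding to $T^*$ exceeds $\psi$ with probability $\cos^2\psi$. Hence, by \eqref{eq:nu},
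\[
0\le\nu\le\frac cr\int_0^\varphi\sec^2\psi\,\cos^2\psi\,d\psi=\frac{c\varphi}r.
\]
Since $1-b\ge1-c$ and $r\ge\tan\varphi$,
\[
v\ge c(1-c)\int_0^\varphi\Big(1-\frac{\tan\psi}{\tan\varphi}\Big)\sin2\psi\,d\psi
=c(1-c)(1-\varphi\cot\varphi)\ge c(1-c)\frac{\varphi^2}3.
\]
Thus $\nu^2\le3v/p$. Both $\nu$ and $v$ are linear in the law of $C$, so Jensen's inequality extends this to random censoring.
\end{proof}

\begin{lemma}\label{lem:order}
In either case of Theorem~\ref{thm:stall}(c), there are integers $L=L_n\le\sqrt n$ for which the following holds with probability tending to one. The $L$ largest of the $np$ sample values of $\xi_1,\dots,\xi_p$ belong to distinct subjects. These subjects are the first $L$ to exit, all of them fail, and they do so in decreasing order of those values. Moreover, $\log L$ is of order $\sqrt{\log n}$ in the lognormal case and of order $\log n$ in the power case.
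\end{lemma}

\begin{proof}
Take $\gamma=1/5$ in the lognormal case and $\gamma=\min(1/5,\alpha/3)$ in the power case. Define $x$ by $n\PP(\xi_1>x)=x^\gamma$, and let $L=\lfloor x^\gamma\rfloor$. Then $L$ has the stated size for large $n$, and $x$ grows faster than any power of $\log n$. Each of the following events has probability tending to one.
\begin{enumerate}
\item More than $L$ sample values exceed $x$. Their number is binomial with mean $px^\gamma$.
\item No two values above $x$ are within $3p\sqrt x$ of each other. Above $x$ the density is $O\{\PP(\xi_1>x)\,x^{-1}\log x\}$, so the expected number of such pairs is $O(x^{2\gamma-1/2}\log x)$.
\item No subject has one coordinate above $x/(2p)$ and another above $\sqrt x$ in absolute value. The expected number of such subjects is at most $p^2n\PP\{\xi_1>x/(2p)\}\PP(|\xi_1|>\sqrt x)$. In the power case this is $O(x^{\gamma-\alpha/2})$. In the lognormal case the last factor decays faster than any power of $x$, and the product of the others is $x^{O(1)}$.
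\item Every subject has $|\log E|\le\sqrt x$ and $C>e^{-x/2}$.
\end{enumerate}
On these events, a subject whose largest coordinate exceeds $x/(2p)$ has $-\log T^*$ within $p\sqrt x$ of that coordinate. Every other subject has $-\log T^*\le x/2+\sqrt x$. Hence the owners of the $L$ largest values fail first, in the stated order, and before any censoring.
\end{proof}

\subsection{Proof of Theorem \ref{thm:root}}

\begin{proof}
The last assertion follows from \eqref{eq:ceiling} and \eqref{eq:LLN}.

(i) We first show that, for every $\gamma>0$,
\begin{equation}\label{eq:ends}
\lim_{\eps\downarrow0}\limsup_n\PP(\text{some cut with a child of size at most $\eps n$ has $Q>\gamma n$})=0.
\end{equation}
By symmetry it suffices to treat the lower end of one variable $U=U_j$. Fix $\eta>0$ and an integer $M>8/\gamma$. Take $M_0$ from \eqref{eq:linear} and set $M_1=4M_0^2M$. Call a subject \emph{early} if $F(T)\le M_1U$. Since $\chi=0$,
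\[
\Gamma(u):=\PP(U\le u,\ \text{early})\le\PP(U\le M_1u,\,W\le M_1u)+u\,\PP\{F(C)\le M_1u\}=o(u).
\]
Also $\PP(W\le w,\delta=1)\ge w/2$ for small $w$. With probability at least $1-3\eta$, \eqref{eq:linear} holds for these two functions and for the distribution function of $U$.

On this event, let $\eps$ be small and consider the $k\le\eps n$ subjects with the smallest $U$. At most $M_0n\Gamma(M_0k/n)\le k/4$ of them are early, and at least $k/2$ have $U\ge k/(2M_0n)$. So at least $k/4$ have
\[
F(T)>w_k:=M_1k/(2M_0n).
\]
The sample contains at least $\lfloor nw_k/(2M_0)\rfloor=Mk$ observed failures with $W\le w_k$. Since $w_k\le M_1\eps$, at least $n/2$ subjects are at risk at all these times, for all $k\le\eps n$, with probability tending to one. Lemma~\ref{lem:small} gives
\[
Q/n\le\max\big[8/M,\ 4\eps\{1+\log(1/\eps)\}\big]<\gamma.
\]
As $\eta$ is arbitrary, \eqref{eq:ends} follows.

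Together, \eqref{eq:LLN} and \eqref{eq:ends} imply that $q_j(c)\to0$ as $c\to0$ or $1$. Choose $\eps_0$ so that every $q_j$ is below $q^*/2$ outside $[\eps_0,1-\eps_0]$. The largest value of $Q/n$ is at least $q^*-o_p(1)$. By \eqref{eq:LLN}, $\PP(\eps\le\hat e_n<\eps_0)\to0$ for each $\eps>0$. By \eqref{eq:ends}, $\limsup_n\PP(\hat e_n<\eps)\to0$ as $\eps\downarrow0$. Hence $\PP(\hat e_n<\eps_0)\to0$.

(ii) We may assume $q^*<2$. Fix $k$ with $2k/(k+1)>q^*$. For some $U$ among the $U_j$ and $1-U_j$, there is a sequence $u\downarrow0$ along which $\PP(U\le u,W\le u)\ge\chi u/2$. Put $n=\lfloor1/u\rfloor$. Consider the event that exactly $k$ subjects have $U\le u$ and $W\le u<F(C)$, while all the others have $U>u$ and $W>u$. Its probability is at least
\[
\binom nk\big[\{1-o(1)\}\chi u/2\big]^k(1-2u)^{n-k}\ \longrightarrow\ \frac{(\chi/2)^ke^{-2}}{k!}.
\]
On this event the $k$ subjects form an admissible child and are the first $k$ failures. Only $o_p(n)$ subjects have $F(C)\le u$. Therefore $N=k-o_p(1)$ and $V=\{1+o_p(1)\}k(k+1)/(2n)$, which gives $Q/n=2k/(k+1)+o_p(1)$. By \eqref{eq:LLN}, this exceeds the value at every cut in $[\eps,1-\eps]$, apart from an event of probability $o(1)$. The displayed limit does not depend on $\eps$.
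\end{proof}

\subsection{Proof of Theorem \ref{thm:stall}}

Suppose that the tree stalls. By \eqref{eq:VC}, its largest leaf has probability $1-o_p(1)$, and so does every ancestor of that leaf. By Lemma~\ref{lem:cont}(b), the estimates in all these nodes are $S(t)+o_p(1)$. Hence $\mathcal R_n\to\mathcal R_0$ after any pruning. The limit is positive because $\beta^\top Z$ is not constant. It remains to prove that the tree stalls.

\begin{proof}[Proof of (a)]
Let $s=I\{\xi_1>x\}$ and $u=\E s$, and let $x\to\infty$. Write $\Lambda=-\log S$. By Fubini's theorem,
\[
v\le\E\{\delta b(T)\}=\E\{s\Lambda(T)\}\le\E\{s\Lambda(T^*)\}.
\]
Also $\E(\delta s)=u\{1-o(1)\}$, since $T^*\to0$ in probability given $s=1$. To obtain $q^*=2$, it therefore suffices to show that $\E\{s\Lambda(T^*)\}\le\{1+o(1)\}u^2/2$.

The tail of $e^{\xi_1}$ is slowly varying. Thus $e^{-x}=o(u)$. Karamata's theorem \citep[Proposition~1.5.8]{Bingham:1987} gives $\int_0^{e^x}\PP(e^{\xi_1}>y)\,dy\sim e^xu$, that is, $\E(e^{\xi_1};\xi_1\le x)=o(e^xu)$. Let primes denote an independent subject. Given both covariate vectors, that subject fails first with probability at most $\exp\{\beta^\top(Z'-Z)\}$. Separating the cases $s'=1$ and $s'=0$, we get
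\[
\E\{sF(T^*)\}\le\frac{u^2}2+\E e^{\xi_0}\,\E e^{-\xi_0}\,ue^{-x}\,\E(e^{\xi_1};\xi_1\le x)=\frac{u^2}2+o(u^2).
\]
Fix $t_0>0$. On $[0,t_0]$ we have $\Lambda\le F/S(t_0)$. Since $S$ is a mixture of exponentials, $\Lambda$ is concave, so $\Lambda(y)\le y\Lambda(t_0)/t_0$ for $y>t_0$. Finally, $\E(sT^*)=O(ue^{-x})=o(u^2)$. Hence $\E\{s\Lambda(T^*)\}\le u^2/\{2S(t_0)\}+o(u^2)$, and we let $t_0\downarrow0$.

Now suppose that a node holds $n-o_p(n)$ subjects. Each fixed $c\in(0,1)$ is admissible with probability tending to one. By \eqref{eq:softhard} and the remark after \eqref{eq:LLN}, its statistic is $n\{q_j(c)+o_p(1)\}$. The maximum is thus $2n-o_p(n)$. By \eqref{eq:ceiling} and \eqref{eq:softhard}, one child again holds $n-o_p(n)$ subjects. Induction proves stalling to every fixed depth, and a diagonal argument gives $K_n\to\infty$.
\end{proof}

\begin{proof}[Proof of (b)]
Write $h=h_n$, choose $\theta<\theta'<(2-\alpha)/(2+2\alpha)$, and set
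\[
u=h^{1-\theta'},\qquad k=\lceil nh\rceil,\qquad g=nh^{3/2},\qquad w=\lceil5g\log n\rceil.
\]
Then $g\ge n^{1/4}$ and $w=o(k)$. Since $(1-\theta')(1+1/\alpha)>3/2$, we also have $nu^{1+1/\alpha}\log n=o(g)$.

The following statements hold together with probability tending to one. Every subject has $|\xi_0|+|\log E|\le4\log n$, so two subjects whose values of $\xi_1$ differ by more than $8\log n$ have failure times in the reverse order of those values. The $\lceil nu\rceil$ largest values of $\xi_1$ exceed a threshold $x$ of order $u^{-1/\alpha}$, which is at least a power of $n$. These subjects fail before anyone is censored. Finally, by \eqref{eq:VC}, each interval of length $16\log n$ above $x/2$ contains at most $g$ values of $\xi_1$, since its expected count is $O(nu^{1+1/\alpha}\log n)$.

Consider any node with $n'\ge n-nu+2k$ subjects, and rank them by decreasing $\xi_1$. Each of the first $2k$ has an exit rank in the node within $g$ of its rank in $\xi_1$. Every other subject has exit rank above $2k-g$, and the first $2k$ exits are failures. Take the admissible cut that separates the first $k$ subjects, and orient its weights to be large on that side. Since $n/a_n\le g$, the weights, listed in order of exit, satisfy
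\[
s_i\ge1-n^{-3}\quad(i\le k-w),\qquad s_i\le n^{-3}\quad(i>k+w).
\]
Let $r=\sum_{k-w<i\le k+w}s_i\le2w$ and $\tilde k=k-w+r$. Then $\sum_i\delta_is_i\ge\tilde k-1$, and
\[
\sum_{i\le k+w}is_i\le\tfrac12(k-w)(k-w+1)+r(k+w)\le\tfrac12\tilde k^2+k+4w^2.
\]
Consequently,
\[
V\le\sum_i\delta_ib(T_i)\le\sum_is_i\sum_{l\le i}\frac1{n'-l+1}
\le\frac{\tilde k^2}{2n'}\Big\{1+O\Big(\frac1k+\frac{w^2}{k^2}+\frac kn\Big)\Big\}.
\]
The same display gives $N\ge\tilde k\{1-O(1/k+k/n)\}$. Thus $Q\ge2n'-O(nh\log^2n)$.

By \eqref{eq:ceiling} and \eqref{eq:softhard}, the smaller child of the selected cut has $O(nh\log^2n)$ subjects. Following the larger child for $h^{-\theta}$ levels loses $O(nh^{1-\theta}\log^2n)=o(nu)$ subjects. So the condition on $n'$ holds at each of these levels, and the tree stalls.
\end{proof}

In (c), Lemma~\ref{lem:bulk} shows that the population criterion stays well below the ceiling, so a different argument is needed. The earliest failures alternate at random among the $p$ covariates, and we show that GS cannot advance far along one covariate until the others have caught up.

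\begin{proof}[Proof of (c)]
Work on the event of Lemma~\ref{lem:order}, and number the first $L$ subjects in order of exit. Let $\ell_i$ be the coordinate at which subject $i$ has its large value. The law of the data, and this event, are invariant under permuting $\xi_1,\dots,\xi_p$ separately for each subject. So the labels $\ell_i$ are conditionally independent and uniform on $\{1,\dots,p\}$. By Hoeffding's inequality we may assume that
\begin{equation}\label{eq:labels}
\big|\#\{i\le x:\ell_i=j\}-x/p\big|\le\omega:=\sqrt{L\log L}\qquad(0\le x\le L,\ 1\le j\le p).
\end{equation}

For nonnegative integers $x_1,\dots,x_p$, let $B$ be the sample with the subjects $\{i\le L:i\le x_{\ell_i}\}$ removed. The root is of this form. Put $x^+=\max_jx_j$ and $x^-=\min_jx_j$, and suppose that $x^+\le\eps L$ for a small constant $\eps$. Each cut of $B$ has an upper and a lower child in the order of some $\xi_j$. Call the cut \emph{short}, and denote it by $(j,x)$, if its upper child is $\{x_j<i\le x:\ell_i=j\}$ for some $x\le L$. The lower child is then of the same form as $B$, with $x$ in place of $x_j$. By \eqref{eq:labels}, the upper child of any other cut has at least $L/(2p)$ members.

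\medskip\noindent\emph{Step 1: the selected cut is short.}
The first subject to exit in $B$ forms a short cut by itself, with $Q=|B|-1>0.9n$. We show that all cuts that are not short have $Q\le0.8n$, simultaneously for all such $B$, with a probability that tends to one as $n\to\infty$ and then $\eps\downarrow0$. Let $\eps'$ denote any quantity that tends uniformly to zero in this double limit.

If both children have at least $\eps n$ subjects, then $Q/n\le3/4+o_p(1)$ by Lemma~\ref{lem:bulk} and the remark after \eqref{eq:LLN}.

Next let the upper child $B\cap\{\xi_j>z\}$ have size $k\in[L/(2p),\eps n]$, and put $c=\PP(\xi_j>z)$. The node omits at most $2p\eps k$ subjects, and $k/\log n\to\infty$. So $nc=(1+\eps')k$ by \eqref{eq:VC}. For $u\le4k/n$, symmetry and inclusion--exclusion give
\[
p\,\PP(\xi_j>z,\,W\le u)\le u+p^2c^2.
\]
In addition, $\PP\{\xi_j>z,\,F(C)\le u\}=\eps'c$ and $\PP(W\le u,\delta=1)\ge(1-\eps')u$. By \eqref{eq:VC} again, at most $nu/p+\eps'k$ members of the child have $F(T)\le u$, while $B$ contains at least $nu-\eps'k$ failures with $W\le u$. Hence at the $i$-th failure in $B$, for $i\le3k$, at least $k-i/4-\eps'k$ members are at risk, among $(1-\eps')n$ subjects in all. It follows that
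\[
V\ge\frac{1-\eps'}n\sum_{i\le3k}(k-i/4-\eps'k)=\Big(\frac{15}8-\eps'\Big)\frac{k^2}n.
\]
Lemma~\ref{lem:small} now gives $Q\le0.6n$ for either sign of $N$.

Finally let the lower child have at most $\eps n$ subjects. Fix a small $t_0>0$ and list the whole sample by increasing $\xi_j$. Given the values of $\xi_j$, the events $\{T_i\le t_0\}$ are independent. Below the population median of $\xi_j$, each has probability at most $2\PP(T\le t_0)$, by monotonicity. We dominate them by identically distributed Bernoulli variables and apply Doob's inequality to the reverse martingale of their averages. With probability at least $1-4\PP(T\le t_0)-o(1)$, every initial segment of length at most $n/3$ then has $T>t_0$ for at least half of its members. The omitted subjects exit before $t_0$, so the same is true of the lower child. The number of failures in $B$ before $t_0$ is at least a fixed multiple of $n$. Lemma~\ref{lem:small} gives $Q\le\eps'n$. Since $t_0$ can be arbitrarily small, Step 1 is complete.

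\medskip\noindent\emph{Step 2: the selected cut $(j,x)$ has $x\le x^++J$, where $J=L^{8/9}$.}
Suppose that the upper child of a short cut has $k$ members whose exit ranks in $B$ sum to $R$. All exits up to its last member are failures, with at least $n-L$ subjects at risk. Thus $N=k\{1+O(L/n)\}$ and $V=(R/n)\{1+O(L/n)\}$. Since $L\le\sqrt n$, GS minimizes $2R/k^2$ over short cuts up to a factor $1+O(1/L)$.

Let $x\ge x^+$ and $x-x_j\ge J/4$. By \eqref{eq:labels}, we have $k=(x-x_j)/p+O(\omega)$, and subject $i$ has exit rank $\sum_l(i-x_l)_+/p+O(\omega)$ in $B$. Summation by parts gives
\[
R=\frac1{p^2}\sum_l\int_{x_j}^x(y-x_l)_+\,dy+O(L\omega).
\]
The ratio $2\int_{x_j}^x(y-x_l)_+\,dy/(x-x_j)^2$ equals $(x-x_l)^2/(x-x_j)^2$ if $x_l\ge x_j$, and is at least one otherwise. Hence
\begin{equation}\label{eq:fluid}
\frac{2R}{k^2}\ge\Phi(x)+O\Big(\frac{L\omega}{J^2}\Big),\qquad
\Phi(x)=\sum_{l=1}^p\Big(\frac{x-x_l}{x-x^-}\Big)^2,
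\end{equation}
with equality when $x_j=x^-$. Each term of $\Phi$ is nondecreasing in $x$ and at most one. The error is $O(L^{-5/18}\sqrt{\log L})=o(J^2/L^2)$.

Now take $x>x^++J$. If $x^+-x^-\le J/4$, then $\Phi(x)\ge p(4/5)^2>2.5$, whereas the singleton cut has $2R/k^2=2$. Otherwise, compare with the cut $(j',x^+)$, where $x_{j'}=x^-$. Its value is $\Phi(x^+)+o(J^2/L^2)$. The term with $x_l=x^+$ shows that $\Phi(x)-\Phi(x^+)\ge J^2/L^2$. In both cases, \eqref{eq:fluid} shows that $(j,x)$ is not selected.

\medskip
Starting from the root, $x^+$ therefore grows by at most $J$ per level, for at least $\eps L^{1/9}$ levels. During these levels the node retains at least $n-L$ subjects. For each fixed $\eps$ we eventually have $\eps L^{1/9}>L^{1/10}$, so the tree stalls to depth $L^{1/10}$. Lemma~\ref{lem:order} gives the stated orders.
\end{proof}

\section{The Smooth Sigmoid Surrogate with a Fixed Shape}
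\label{sec-SSS}

We now hold $a\ge50$ fixed. Neither proportional hazards nor any condition on the tails is required.

\begin{assumption}[Monotone model]\label{asm:mono}
The covariates are independent. For each $j$, the function $S(x\mid z)$ is monotone in $z_j$, in a direction that depends neither on $x$ nor on the other coordinates. The law of $(T^*,Z)$ has a density $\gamma$ with respect to the product of the laws of $T^*$ and $Z$.
\end{assumption}

\noindent The last condition holds whenever the conditional laws of $T^*$ have densities with respect to a common measure. With independent covariates, the assumption therefore covers all Cox models and all accelerated failure time models with an error density. It also allows interactions that preserve monotonicity. Let $\mathcal I=\E\log\gamma(T^*,Z)$ be the mutual information. In a Cox model, $\mathcal I$ is the entropy of $\log E-\beta^\top Z$ minus that of $\log E$, so it is finite when $\E\log(1+|\beta^\top Z|)<\infty$.

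\subsection{Auxiliary Lemmas}
\label{sec-lemmas-SSS}

Fix a rectangle $A$ of positive probability. In this subsection all population quantities, including $F$, $S$ and the uniform variables $U_j$, refer to the law given $Z\in A$. The covariates remain independent under this law.

Fix $U=U_j$, and let $f_x$ be its density given $T^*\ge x$. These densities are monotone, all in the same direction. Write $H(u)$ for the value of $\nu$ at the hard weight $I\{U\le u\}$. By \eqref{eq:nu}, $H(u)=\E\int_0^u(1-f_T)$. So $H$ has constant sign and vanishes at $0$ and $1$, and $|H|$ is concave. Write $\nu(c)$, $v(c)$ and $q(c)$ for the values at the soft weight $s=\sigma\{a(c-U)\}$. Since $\nu$ is linear in the weight and vanishes for constant weights,
\begin{equation}\label{eq:conv}
\nu(c)=\int_0^1H(u)\,a\sigma'\{a(c-u)\}\,du.
\end{equation}

The search range of SSS extends to both ends, and its criterion does not vanish there. The following lemma shows that a monotone signal nevertheless keeps the maximizer away from the ends, whatever the strength of the signal and the law of censoring.

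\begin{lemma}\label{lem:interior}
Suppose that $H\not\equiv0$. Put $c_a=10^{-2}a^{-2}$ and $\vartheta_a=\exp(-10^{-3}a^{-2})$. Every $c\in[0,1]$ with $q(c)>\vartheta_a\max q$ lies in $[c_a,1-c_a]$.
\end{lemma}

\begin{proof}
By reflection it suffices to treat the left end. Let primes on $b$, $\nu$, $v$ and $\log q$ denote derivatives in $y=ac$. We will show that
\begin{equation}\label{eq:slope}
(\log q)'\ge0.3/a\qquad\text{at }y=0.
\end{equation}
To see that this is enough, note that $|\sigma''|,|\sigma'''|\le\sigma'$. By \eqref{eq:conv}, $|\nu'|,|\nu''|\le|\nu|$. Also $|b''|\le b'\le b(1-b)$, which gives $|v'|\le v$ and $|v''|\le2v$. Hence $|(\log q)''|\le7$, and \eqref{eq:slope} yields $(\log q)'\ge0.1/a$ for $0\le y\le0.02/a$. So $q(c)\le\vartheta_a\,q(2c_a)$ whenever $c\le c_a$.

Set $c=0$, so that $s(u)=\sigma(-au)\le1/2$. We have $b(x)=\int sf_x$; put also $g(x)=\int s^2f_x$. Let $b_0$ and $g_0$ be the corresponding integrals with $f\equiv1$. Up to errors below $e^{-a}$, we have $ab_0=\log2$ and $ag_0=\log2-1/2$. Let $\mu(dx)=G(x)F(dx)$. The derivative of the weight in $y$ is $s-s^2$, so
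\[
\nu'=\nu-\E\{g_0-g(T)\},\qquad v'=\int(1-2b)(b-g)\,d\mu\le v-\int(1-b)g\,d\mu.
\]
Therefore
\begin{equation}\label{eq:slope2}
(\log q)'\ge1-2\bar\rho+\tau,\qquad \tau=\frac{\int(1-b)g\,d\mu}{\int(1-b)b\,d\mu}.
\end{equation}
Here $\bar\rho$ is the average of $\rho(x)=\{g_0-g(x)\}/\{b_0-b(x)\}$ with weights $|b_0-b(x)|\,\PP(T\in dx)$. Times with $b(x)=b_0$ have $f_x\equiv1$ and contribute nothing.

We first bound $\rho$. Integration by parts shows that $\rho(x)$ is the average of $2s(u)$ with weights $D(u)\,|ds(u)|$, where $D(u)=|\int_0^u(1-f_x)|$. The function $D$ is concave and $D(1)=0$, so $D(u)/(1-u)$ is nondecreasing. Since $s$ is decreasing, replacing $D(u)$ by $1-u$ can only increase the average. This gives
\begin{equation}\label{eq:rho}
\rho(x)\le\frac{1/4-g_0}{1/2-b_0},\qquad\text{and hence}\qquad1-2\rho(x)\ge-\frac{0.64}a.
\end{equation}

If the densities $f_x$ are nonincreasing, then $g/b\ge g_0/b_0>0.27$, because $g/b$ is the average of $s$ with weights $sf_x$. Thus $\tau>0.27$, and \eqref{eq:slope} follows.

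Suppose instead that they are nondecreasing, so that the left end carries the higher risk. Then $b\le b_0<0.014$, and $f_x\le2$ on $[0,1/2]$. Let $\mathcal L=\{x:ab(x)\le0.2\}$, let $\mathcal E$ be its complement, and put $r=\mu(\mathcal L)/\mu(\mathcal E)$. The denominator is positive because $\mu\ne0$, $G$ is nonincreasing and $b$ starts at $b_0$. We show that $\tau$ is large when $r$ is small, and that $\bar\rho$ is small when $r$ is large.

Splitting the integral at $u=1/2$ and substituting $z=s(u)$ on the first half, we have
\[
0.1\,b-g=\int s(0.1-s)f_x\le\frac2a\int_0^{0.1}\frac{0.1-z}{1-z}\,dz+0.1\,e^{-a/2}\le\frac{0.0112}a.
\]
So $g\ge0.044\,b$ on $\mathcal E$. Since $\int_{\mathcal L}b\,d\mu\le r\int_{\mathcal E}b\,d\mu$, it follows that
\begin{equation}\label{eq:tau}
\tau\ge\frac{0.043}{1+r}\ge\frac{2.15}{a(1+r)}.
\end{equation}

If $r>0$, let $x_1$ be the first point of $\mathcal L$, which exists because $b$ is continuous. Then
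\[
\tfrac12F(x_1)\ge\E(s;T^*<x_1)\ge b_0-0.2/a\ge0.493/a,
\]
and so $\mu(\mathcal E)\ge G(x_1)F(x_1)\ge0.986\,G(x_1)/a$. Splitting at $T^*=x_1$ gives
\[
0<\nu\le\E(\delta s)\le\tfrac12\mu(\mathcal E)+0.2\,G(x_1)/a\le0.71\,\mu(\mathcal E).
\]
The weights defining $\bar\rho$ have total mass $\nu$. The law of $T$ dominates $\mu$, so these weights give $\mathcal L$ mass at least $0.493\,\mu(\mathcal L)/a$. Its share is thus at least $0.69\,r/a$. On $\mathcal L$ we have $\rho\le ag_0/0.493<0.392$, so that $1-2\rho>0.21$. Together with \eqref{eq:rho}, this gives $1-2\bar\rho\ge(0.14\,r-0.64)/a$, which also holds when $r=0$. By \eqref{eq:slope2} and \eqref{eq:tau},
\[
a(\log q)'\ge0.14(1+r)+\frac{2.15}{1+r}-0.78\ge2\sqrt{0.301}-0.78>0.3.\qedhere
\]
\end{proof}

Next we show that a nearly optimal soft cut produces an informative hard cut. Define the impurity of $A$ at the target time $t$, and the gain of a cut, by
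\[
\iota(A)=\E\,|S(t\mid Z)-S(t)|,\qquad
\Delta(j,c)=\sup_x\big|\Cov\big(I\{U_j\le c\},\,I\{T^*\ge x\}\big)\big|.
\]

\begin{lemma}\label{lem:gain}
Suppose that $\iota(A)>0$, and put $h=G(t)\{\iota(A)/(4p)\}^2$. Let $\bar q$ be the maximum of the soft criterion over $j$ and $c$. Then $\PP(\delta=1)\ge h$ and $\bar q\ge h^2$. Every pair $(j,c)$ whose criterion exceeds $\vartheta_a\bar q$ satisfies
\[
\Delta(j,c)\ge\{h/(800a^3)\}^2.
\]
\end{lemma}

\begin{proof}
For a monotone function $\phi$ and independent uniform $U$ and $U'$, we have $\E|\phi(U)-\phi(U')|=4|\Cov\{\phi(U),U\}|$. Resampling the coordinates of $Z$ one at a time therefore gives
\[
\iota(A)\le4\sum_j|\Cov(U_j,I\{T^*\ge t\})|.
\]
Choose $j$ with the largest term, and let $D_x(u)=|\Cov(I\{U_j\le u\},I\{T^*\ge x\})|$. This function is concave in $u$, so $D_t(1/2)\ge\int_0^1D_t(u)\,du\ge\iota(A)/(4p)$. As a function of $F(x)$, the quantity $D_x(1/2)$ starts at zero and is Lipschitz with constant $1/2$. Hence
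\[
|H(1/2)|=\E\frac{D_T(1/2)}{S(T)}\ge G(t)\int_{x\le t}D_x(1/2)\,F(dx)\ge G(t)D_t(1/2)^2\ge h.
\]
Put $\bar\delta=\PP(\delta=1)$. By the definition of $\nu$, we have $\bar\delta\ge|H(1/2)|\ge h$. Concavity gives $|H(u)|\ge h(1-2|u-1/2|)$. So \eqref{eq:conv} yields $|\nu(1/2)|\ge h\{1-(4\log2)/a\}\ge h/2$. Since $v\le\bar\delta/4$, we obtain $\bar q\ge h^2/\bar\delta\ge h^2$.

Now take any pair $(j,c)$ as in the statement, and let $H$, $\nu$ and $v$ refer to it. Its criterion is at least $h^2/(2\bar\delta)$. The mean weight satisfies $\E s\,(1-\E s)\ge1/(2a)$, and $\E s-b(x)$ has constant sign. So \eqref{eq:nu} gives
\[
v\ge\bar\delta/(2a)-\E|\E s-b(T)|=\bar\delta/(2a)-|\nu|.
\]
Either $|\nu|\ge\bar\delta/(4a)$, or else $v\ge\bar\delta/(4a)$ and $\nu^2\ge h^2/(8a)$. In both cases $|\nu|\ge h/(4a)$. Lemma~\ref{lem:interior}, concavity and \eqref{eq:conv} now give
\[
|H(c)|\ge c_a\max|H|\ge c_a|\nu|\ge h/(400a^3).
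\]
On the other hand, with $\Delta=\Delta(j,c)$, we have $|H(c)|\le\E\min\{1,\Delta/S(T)\}$. Since $S(T)\ge S(T^*)$ and $S(T^*)$ is uniform, this is at most $\int_0^1\sqrt{\Delta/u}\,du=2\sqrt\Delta$.
\end{proof}

\subsection{Consistency under SSS}
\label{sec-consistency}

Every impure node yields a definite gain, and the total gain over $K$ levels is $o(K)$. This leads to the following result.

\begin{theorem}\label{thm:SSS}
Let Assumption~\ref{asm:mono} hold, and grow the tree by SSS with a fixed $a\ge50$ and any $1\le m_n=o(n)$. If
\[
K_n\to\infty\qquad\text{and}\qquad\min(2^{K_n},\,n/m_n)=o(n/\log n),
\]
then $\mathcal R_n\to0$ in probability. If $\mathcal I<\infty$, then at every fixed depth $K$,
\[
\mathcal R_n\le C_0\,a^{3/2}\,p\,G(t)^{-1/2}\,(\mathcal I/K)^{1/8}+o_p(1),
\]
where $C_0$ is an absolute constant.
\end{theorem}

\begin{proof}
Fix $K$ and $\eta>0$, and write $\PP(A)=\PP(Z\in A)$. Consider the rectangles with $\PP(A)\ge\eta$ and $\iota(A)\ge\eta$. By \eqref{eq:VC}, scaled ranks within these rectangles are uniformly $o_p(1)$ from their population versions. A monotone weight is a mixture of threshold indicators, so \eqref{eq:VC} and Lemma~\ref{lem:cont}(a) show that $N/n'-\nu$ and $V/n'-v$ are $o_p(1)$, uniformly in $A$, $j$ and $c$. All weights lie in $[\sigma(-a),\sigma(a)]$. Hence $v\ge\sigma(a)\sigma(-a)\PP(\delta=1\mid Z\in A)$, which Lemma~\ref{lem:gain} bounds away from zero. Thus $Q/n'-q=o_p(1)$ uniformly as well.

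By Lemma~\ref{lem:interior} and $m_n=o(n)$, the population maximizers are admissible with probability tending to one. Since $\bar q$ is bounded away from zero, the selected pair then has population criterion above $\vartheta_a\bar q$, in all these rectangles at once, with probability tending to one. The actual cut lies at the conditional quantile $c+o_p(1)$, and $\Delta(j,c)$ is Lipschitz in $c$. By Lemma~\ref{lem:gain}, the gain $\Delta(A)$ of the actual cut satisfies
\begin{equation}\label{eq:progress}
\iota(A)^4\le C_1\Delta(A),
\end{equation}
where $C_1$ is an absolute multiple of $a^6p^4G(t)^{-2}$. For unsplit nodes put $\Delta(A)=0$.

We now bound the total gain, with the sample held fixed. Let $\mathcal P_k$ be the partition at depth $k$. Let $\E_0$ denote expectation under the product of the laws of $T^*$ and $Z$. Under that measure, let $\gamma_k$ be the conditional expectation of $\gamma$ given $T^*$ and the cell of $\mathcal P_k$ containing $Z$. If $A\in\mathcal P_k$ has left child $A_L$, then
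\[
\PP(A)\Delta(A)=\sup_x\big|\E_0(\gamma_{k+1}-\gamma_k;\ Z\in A_L,\ T^*\ge x)\big|.
\]
Split $\gamma$ into $\min(\gamma,M)$ and $(\gamma-M)_+$. The first part has second moment at most $M$, and its martingale increments are orthogonal. Therefore
\[
\frac1K\sum_{k<K}\sum_{A\in\mathcal P_k}\PP(A)\Delta(A)\le\frac1K\sum_{k<K}\E_0|\gamma_{k+1}-\gamma_k|
\le\psi(K):=\inf_{M>0}\Big\{\sqrt{M/K}+2\E_0(\gamma-M)_+\Big\}.
\]
The bound $\psi(K)$ does not depend on the tree and tends to zero. The divergences $\E_0\{\gamma_{k+1}\log(\gamma_{k+1}/\gamma_k)\}$ sum to at most $\mathcal I$. So, by Pinsker's inequality, $\psi(K)$ may also be replaced by $\sqrt{2\mathcal I/K}$.

Write $\iota_k=\sum_{A\in\mathcal P_k}\PP(A)\iota(A)$. At each level, the cells not covered by \eqref{eq:progress} contribute at most $(2^K+1)\eta$ to $\sum_A\PP(A)\iota(A)^4$. By Jensen's inequality, some $k<K$ therefore has
\[
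\iota_k^4\le C_1\psi(K)+(2^K+1)\eta.
\]
Conditional expectation is a contraction in $L^1$, so every refinement of $\mathcal P_k$ has total impurity at most $2\iota_k$. This applies to the final partition once the depth is at least $K$.

Finally, the tree has $o(n/\log n)$ leaves. If $M_n\to\infty$ slowly enough, the leaves with $\PP(A)<M_n\log n/n$ have total probability $o(1)$. Lemma~\ref{lem:cont}(b) applies to the others. Hence
\[
\mathcal R_n\le2\{C_1\psi(K)+(2^K+1)\eta\}^{1/4}+o_p(1).
\]
Letting $\eta\downarrow0$ gives the bound at fixed depth. Letting $K\to\infty$ afterwards gives consistency.
\end{proof}

Theorems~\ref{thm:stall} and~\ref{thm:SSS} separate the two methods on the same data and at the same depth.

\begin{corollary}\label{cor:separation}
Let Assumption~\ref{asm:cox} hold with four standard lognormal covariates and a common coefficient $\beta>0$. Take $m=1$ and any depth $K_n\to\infty$ with $2^{K_n}=o(n/\log n)$. Then, in probability,
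\[
\mathcal R_n\to\mathcal R_0>0\quad\text{under GS},\qquad
\mathcal R_n\to0\quad\text{under SSS with a fixed }a\ge50.
\]
\end{corollary}

\begin{proof}
Eventually $K_n\le\log_2n\le\exp(\kappa\sqrt{\log n})$, so Theorem~\ref{thm:stall}(c) applies to GS. Theorem~\ref{thm:SSS} applies to SSS.
\end{proof}

In the models of Theorem~\ref{thm:stall}(b) and (c), $\mathcal I$ is finite. There SSS reaches any prescribed accuracy with a number of leaves that does not depend on $n$. With power tails, GS needs a depth polynomial in $n$ to improve on the unsplit root by any fixed amount.

\section{Numerical Illustration}
\label{sec-numerical}

The mechanism can be seen in two uncensored examples. The values below come from closed forms rather than simulation.

First take the perfect predictor $T^*=Z$, with $Z$ uniform on $(0,1)$. For the hard cut at $c$ we have $b(x)=(c-x)_+/(1-x)$, and integration gives
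\[
q_1(c)=\frac{(1-c)\log^2(1-c)}{-\log(1-c)-c}.
\]
\begin{center}
\begin{tabular}{c|cccccc}
$c$ & 0.01 & 0.10 & 0.25 & 0.50 & 0.75 & 0.90\\ \hline
$q_1(c)$ & 1.987 & 1.864 & 1.647 & 1.244 & 0.755 & 0.378
\end{tabular}
\end{center}
The supremum $2$ is approached as $c\downarrow0$, whereas least squares would cut at the median. In a sample of size $n$, separating the first $k$ subjects gives
\[
Q=2n\Big\{1-\frac1k-\frac{2k}{3n}+O\Big(\frac1{k^2}+\frac{k^2}{n^2}\Big)\Big\}.
\]
The leading terms peak at $k=\sqrt{3n/2}$. This is about $39$ subjects out of $1000$, or $1225$ out of a million.

For comparison, take two equal groups with hazard ratio $3$. The correct split has
\[
\nu=1-\pi/4,\qquad v=7/4-\pi/2,\qquad q\approx0.257.
\]
If the earliest failure has an extreme value of any covariate, then the cut isolating that subject has $Q=n-1$. This is almost four times the value of the correct split. Under tail dependence, as the proof of Theorem~\ref{thm:root}(ii) shows, the probability of such a configuration does not tend to zero.

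\section{Discussion}
\label{sec-discussion}

ECP in survival trees has a source other than noise. A group of $k\ll n$ early failures has a logrank numerator near $k$ and a variance scale near $k^2/(2n)$. Its statistic is therefore of order $n$ however small a fraction of the sample it is. Such cuts are overwhelmingly significant, so a significance test does not screen them out. By Theorem~\ref{thm:stall}(a), no minimum leaf size of order $o(n)$ prevents them either.

Our results support the recommendation of \citet{Su:2025} to keep the shape parameter constant. A fixed $a\ge50$ gives consistency however slowly the depth grows, and every sequence $a_n\to\infty$ loses this property. Requiring each child to hold a fixed share of its parent would also prevent stalling. Lemma~\ref{lem:interior} shows that SSS needs no such constraint when the signal is monotone. It makes no claim about nodes without signal.

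The negative results concern trees of limited depth that search all covariates. They do not assert inconsistency of fully grown trees, or of forests that sample covariates at each node. They also require hazard ratios with infinite mean, which Theorem~\ref{thm:root} shows to be necessary for ECP at the root of a Cox model with $q^*>0$. We do not claim that the exponents in Theorem~\ref{thm:stall} or the constants in Theorem~\ref{thm:SSS} are sharp. The exact depth at which GS recovers, and the consistency of SSS with dependent covariates, remain open.

\begin{thebibliography}{99}

\bibitem[Bingham et al.(1987)]{Bingham:1987}
Bingham, N.~H., Goldie, C.~M., and Teugels, J.~L.~(1987). \textit{Regular Variation}. Cambridge University Press.

\bibitem[Blanc et al.(2020)]{Blanc:2020}
Blanc, G., Lange, J., and Tan, L.-Y.~(2020). Provable guarantees for decision tree induction: The agnostic setting. \textit{Proceedings of the 37th International Conference on Machine Learning}.

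\bibitem[Boucheron et al.(2005)]{Boucheron:2005}
Boucheron, S., Bousquet, O., and Lugosi, G.~(2005). Theory of classification: A survey of some recent advances. \textit{ESAIM: Probability and Statistics}, \textbf{9}: 323--375.

\bibitem[Breiman et al.(1984)]{Breiman:1984}
Breiman, L., Friedman, J., Olshen, R., and Stone, C.~(1984). \textit{Classification and Regression Trees}. Wadsworth, Belmont, CA.

\bibitem[Cattaneo et al.(2024)]{Cattaneo:2024}
Cattaneo, M.~D., Klusowski, J.~M., and Tian, P.~M.~(2024). On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805.

\bibitem[Cattaneo et al.(2026)]{Cattaneo:2026}
Cattaneo, M.~D., Klusowski, J.~M., and Yu, R.~(2026). Accuracy limits of causal trees for individualized treatment effects. arXiv:2509.11381.

\bibitem[Cui et al.(2022)]{Cui:2022}
Cui, Y., Zhu, R., Zhou, M., and Kosorok, M.~(2022). Consistency of survival tree and forest models: Splitting bias and correction. \textit{Statistica Sinica}, \textbf{32}: 1245--1267.

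\bibitem[Ishwaran(2015)]{Ishwaran:2015}
Ishwaran, H.~(2015). The effect of splitting on random forests. \textit{Machine Learning}, \textbf{99}: 75--118.

\bibitem[Ishwaran and Kogalur(2010)]{Ishwaran:2010}
Ishwaran, H.~and Kogalur, U.~B.~(2010). Consistency of random survival forests. \textit{Statistics \& Probability Letters}, \textbf{80}: 1056--1064.

\bibitem[Ishwaran et al.(2008)]{Ishwaran:2008}
Ishwaran, H., Kogalur, U.~B., Blackstone, E.~H., and Lauer, M.~S.~(2008). Random survival forests. \textit{The Annals of Applied Statistics}, \textbf{2}: 841--860.

\bibitem[Kellerer and Chmelevsky(1983)]{Kellerer:1983}
Kellerer, A.~M.~and Chmelevsky, D.~(1983). Small-sample properties of censored-data rank tests. \textit{Biometrics}, \textbf{39}: 675--682.

\bibitem[Klusowski(2020)]{Klusowski:2020}
Klusowski, J.~M.~(2020). Sparse learning with CART. \textit{Advances in Neural Information Processing Systems}, \textbf{33}.

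\bibitem[Klusowski and Tian(2024)]{Klusowski:2024}
Klusowski, J.~M.~and Tian, P.~M.~(2024). Large scale prediction with decision trees. \textit{Journal of the American Statistical Association}, \textbf{119}: 525--537.

\bibitem[LeBlanc and Crowley(1993)]{LeBlanc:1993}
LeBlanc, M.~and Crowley, J.~(1993). Survival trees by goodness of split. \textit{Journal of the American Statistical Association}, \textbf{88}: 457--467.

\bibitem[Schmid et al.(2016)]{Schmid:2016}
Schmid, M., Wright, M.~N., and Ziegler, A.~(2016). On the use of Harrell's C for clinical risk prediction via random survival forests. \textit{Expert Systems with Applications}, \textbf{63}: 450--459.

\bibitem[Scornet et al.(2015)]{Scornet:2015}
Scornet, E., Biau, G., and Vert, J.-P.~(2015). Consistency of random forests. \textit{The Annals of Statistics}, \textbf{43}: 1716--1741.

\bibitem[Segal(1988)]{Segal:1988}
Segal, M.~R.~(1988). Regression trees for censored data. \textit{Biometrics}, \textbf{44}: 35--47.

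\bibitem[Shorack and Wellner(1986)]{Shorack:1986}
Shorack, G.~R.~and Wellner, J.~A.~(1986). \textit{Empirical Processes with Applications to Statistics}. Wiley, New York.

\bibitem[Sibuya(1960)]{Sibuya:1960}
Sibuya, M.~(1960). Bivariate extreme statistics, I. \textit{Annals of the Institute of Statistical Mathematics}, \textbf{11}: 195--210.

\bibitem[Su(2025)]{Su:2025}
Su, X.~(2025). End-cut preference in survival trees. arXiv:2509.18477.

\bibitem[Su et al.(2024)]{Su:2024}
Su, X., Quaye, G.~E., Wei, Y., Kang, J., Liu, L., Yang, Q., Fan, J., and Levine, R.~A.~(2024). Smooth Sigmoid Surrogate (SSS): An alternative to greedy search in decision trees. \textit{Mathematics}, \textbf{12}(20): 3190.

\bibitem[Xu et al.(2026)]{Xu:2026}
Xu, Z., Cai, Y., and Tan, Y.~S.~(2026). On stopping rules and spatial adaptation for CART. arXiv:2608.15649.

\bibitem[Zhou et al.(2025)]{Zhou:2025}
Zhou, R., Xie, K., Liu, L., Xu, Z., Ding, J., and Su, X.~(2025). Enhanced survival trees. arXiv:2509.18494.

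\end{thebibliography}
\end{document}
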